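\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Obs}{\mathcal O}
\newcommand{\Abs}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\title{Incremental Observer Reduction with Shared Unobservable Events:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Noori-Hosseini, Lennartson and Hadjicostis on incremental
observer reduction is revisited. It states that the local observers of two
subsystems can be abstracted by visible bisimulation before their shared
unobservable events are removed. The local observers must have no future
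nondeterministic choices, the source and target states of shared unobservable
transitions must be uniquely labeled, and alternative choices in an abstraction
are kept separate in the final observer. As printed, the theorem is false, which
is shown by subsystems with at most three states. One change repairs it:
transitions that leave the labeled states are hidden after the final observer
generation instead of before. This requires no further assumption, and the local
abstractions keep the same states. The corrected theorem is given a short,
self-contained proof, in which the block map is applied directly to state
estimates. The printed formula is recovered when two local transition patterns
are absent.
\end{abstract}

\section{Introduction}

What an intruder can learn about the current state of a discrete event system is
recorded in its observer. For a modular system this observer is often too large
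to construct, so it is desirable to reduce the subsystems first. This paper
concerns the correctness of one such reduction. The relevant earlier work is
summarized below.

\paragraph{Opacity verification}
Current-state opacity (CSO) requires that no state estimate consists of secret
states only \citep{saboori07}. Current-state anonymity (CSA) requires that no
estimate is a singleton \citep{wu14}. In both cases, verification is a search for
non-safe observer states.

\paragraph{Modularity and abstraction}
Alternating between synchronization and abstraction is an established way to
limit state space growth \citep{graf96,flordal09}. When all unobservable events
are local, the observer of a composition is the composition of the local
observers \citep{fabre12,pola17}. Abstraction-based opacity verification in this
setting is developed by \citet{mohajerani19}, and \citet{lennartson22} formulate
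verification as safety analysis of state-labeled local observers.

\paragraph{Shared unobservable events}
If unobservable events are shared, it is not enough to compose local observers
\citep{masopust18}. \citet{nlh18}, referred to as NLH below, therefore abstract
the local observers, synchronize them, and generate a second observer. Their
Theorem~1 states that the result is visibly bisimilar to the monolithic observer.
Its proof combines three lemmas, a proposition, and congruence of visible
bisimulation with respect to hiding and synchronization. The longest part, their
Lemma~3, compares bisimulation partitions before and after observer generation
and label removal. I am not aware of another proof or of an earlier correction.

\paragraph{Maps between observers}
The proof given here needs neither congruence results nor this comparison of
partitions. It rests on one invariant: in every estimate, each local observer is
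either in one known state, or among the labeled states. The block map of the
local abstractions can then be applied to whole estimates. The labels, the
restriction on nondeterministic choices, and the idea that abstraction and
observer generation act on separate parts of the state space are all due to NLH.
Establishing bisimilarity by maps is also a known technique
\citep{castellani87,joyal96}.

\paragraph{Main contributions}
The contributions are: 1) counterexamples showing that Theorem~1 of NLH does not
hold as printed, however the second observer is defined; 2) a short proof of the
theorem for two subsystems when hiding is postponed at the labeled states, under
the original assumptions on the local observers and the original treatment of
alternative choices; and 3) additional conditions under which the printed formula
holds without any change.

Section~\ref{s:pre} fixes the notation, and Section~\ref{s:problem} gives the
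problem and the counterexamples. Section~\ref{s:two} treats observer generation
without abstraction. The main theorem is proved in Section~\ref{s:main}, and
Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:pre}

A \emph{transition system} $G=\langle X,\Sigma,T,I,AP,\lambda\rangle$ has states
$X$, events $\Sigma$, transitions $T$, a nonempty set $I$ of initial states, and
a labeling $\lambda:X\to2^{AP}$. Transitions may also carry the symbol
$\tau\notin\Sigma$. In the composition $G_1\parallel G_2$, shared events are
executed jointly, while local events and $\tau$ are interleaved. \emph{Hiding}
the events in $\Sigma^h$ replaces them by $\tau$, and the result is written
$G^{\Sigma^h}$.

\paragraph{Observers}
Let $G$ have no $\tau$ transitions, and let $E\subseteq\Sigma$. The
\emph{closure} $R(V)$ of $V\subseteq X$ is the set of states reachable from $V$
by strings in $E^*$. The observer $\Obs_E(G)$ starts in $R(I)$. An event
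$a\notin E$ takes $V$ to the closure of the set of $a$-successors of $V$,
provided that this set is nonempty. Only reachable sets are included.

\paragraph{State labels}
Each proposition is passed to pairs and to observer states by one of the
following rules.
\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Holds at $(x_1,x_2)$ if it holds & Holds at a set $V$ if it holds\\
\midrule
Default & at $x_1$ or $x_2$ & at some member\\
CSO & at $x_1$ or $x_2$ & at every member\\
CSA & at $x_1$ and $x_2$ & at some member, and $|V|=1$\\
\bottomrule
\end{tabular}
\end{center}
The non-safe label $N$ is initially placed on the secret states for CSO, and on
all states for CSA.

\paragraph{Visible bisimulation}
Consider a partition of $X$, and let $[x]$ be the block of $x$. A $\tau$
transition within a block is \emph{invisible}, and all other transitions are
\emph{visible}. Let $\Gamma(x)$ be the set of pairs $(a,[x'])$ such that $x$ can
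execute zero or more invisible transitions, followed by a visible $a$-transition
to $x'$. The partition is \emph{stable} if $\lambda$ and $\Gamma$ are constant on
each block. Two systems are \emph{visibly bisimilar}, $G\sim H$, if their
disjoint union has a stable partition in which the initial states of $G$ and of
$H$ meet the same blocks. Two standard facts are used: a coarsest stable
partition exists, and $\sim$ is an equivalence relation
\citep{glabbeek96,lennartson18}.

\paragraph{Quotient transition system}
The states of the \emph{quotient} are the blocks of the coarsest stable
partition, with labels and initial states inherited from $G$. It has a transition
$[x]\tr{a}[x']$ for each visible transition $x\tr{a}x'$. The quotient of
$G^{\Sigma^h}$ is the \emph{abstraction} $G^{\Abs^{\Sigma^h}}$.

\begin{definition}[Bisimulation map]\label{d:map}
A map $q$ from the states of $G$ to the states of $H$ is a \emph{bisimulation
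map} if the following holds.
\begin{itemize}
\item[(M1)] It preserves labels and maps the initial states onto the initial
states.
\item[(M2)] If $x\tr{a}x'$, then $q(x)\tr{a}q(x')$, or else $a=\tau$ and
$q(x)=q(x')$.
\item[(M3)] If $q(x)\tr{a}y$, then there is a path
$x=x_0\tr{\tau}\cdots\tr{\tau}x_n\tr{a}x'$, $n\ge0$, with $q(x_k)=q(x)$ for all
$k$ and $q(x')=y$.
\end{itemize}
\end{definition}

Such a map proves $G\sim H$. Indeed, for the partition into the sets
$\{y\}\cup q^{-1}(y)$, (M2) gives $\Gamma(x)\subseteq\Gamma(q(x))$ and (M3) gives
the reverse inclusion. By stability, $x\mapsto[x]$ is a bisimulation map from any
system to its quotient.

\section{Problem statement}\label{s:problem}

\subsection{Incremental observer generation and abstraction}

Let $G_1$ and $G_2$ be nondeterministic systems without $\tau$ transitions. The
unobservable events to be removed, and the observable events to be hidden, form
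the disjoint sets
\[
\Sigma^\eps=\Sigma^\eps_1\,\dot\cup\,\Sigma^\eps_2\,\dot\cup\,\Sigma^\eps_{12},
\qquad
\Sigma^h=\Sigma^h_1\,\dot\cup\,\Sigma^h_2\,\dot\cup\,\Sigma^h_{12}.
\]
Events with index $i$ are local to $G_i$, and those with index $12$ are shared.
Any $\eps$ transitions in $G_i$ are regarded as carrying an event in
$\Sigma^\eps_i$. Unobservable events outside $\Sigma^\eps$ are retained like
ordinary events. Write
\[
U=\Sigma^\eps_{12},\qquad D_i=\Obs_{\Sigma^\eps_i}(G_i).
\]
From now on, $R_i$ is the closure under $U$ in the deterministic system $D_i$,
and $R$ is the closure under $U$ in a composition. Theorem~1 of NLH asserts that
\begin{equation}\label{e:printed}
\Obs_{\Sigma^\eps}(G_1\parallel G_2)^{\Sigma^h}\;\sim\;
\Obs_U\bigl(D_1^{\Abs^{\Sigma^h_1}}\parallel
D_2^{\Abs^{\Sigma^h_2}}\bigr)^{\Abs^{\Sigma^h_{12}}}.
\end{equation}

\paragraph{Assumptions}
NLH make two assumptions. First, there is no \emph{future nondeterministic
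choice} (FNC): for any state and any event $a$, all paths from that state that
consist of unobservable events other than $a$, followed by $a$, have the same end
state. Second, the source and target states of the remaining unobservable
transitions have unique temporary labels. NLH define both notions for
deterministic systems, and they are understood here as conditions on the local
observers $D_i$. Other readings are discussed in Section~\ref{s:printed}. Only
the following consequences are needed, for $i=1,2$.
\begin{itemize}
\item[(H1)] For every state $x$ of $D_i$ and every event $a\notin U$, all
$a$-transitions from states in $R_i(x)$ have the same target.
\item[(H2)] The set $P_i$ of states of $D_i$ with temporary labels contains the
source and target of every $U$-transition. If the CSA rule is used, distinct
states in $P_i$ that satisfy the CSA proposition have distinct temporary labels.
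\end{itemize}
Temporary labels are respected by the local abstractions and are then discarded.
Labels that should survive this step can be included in $G_i$ under the default
rule.

\paragraph{Alternative choices}
Hiding and merging can give a state several transitions with the same symbol.
NLH prescribe, in remark~(ii) of their Section~6.2, that observer generation
treats such alternatives as deterministic choices. In other words, their targets
are not joined. The next definition spells this out. A related device is the
renaming used by \citet{mohajerani14} to avoid nondeterminism after abstraction.

\begin{definition}[Observer of abstracted subsystems]\label{d:move}
Let $B_1$ and $B_2$ be abstractions of the local observers. A \emph{move} is a
pair $f=(f_1,f_2)$ of partial maps on their state sets, acting componentwise on
pairs.
\begin{itemize}
\item In a move on an event $a\notin U$, $f_i$ is the identity if $a$ is not in
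the alphabet of $B_i$. Otherwise, component $i$ \emph{takes part}, and $f_i$
selects one $a$-successor for each state that has one.
\item In a move on $\tau$, one component takes part, and its map consists of a
single $\tau$ transition. The other map is the identity.
\end{itemize}
The observer $\Obs_U(B_1\parallel B_2)$ starts in the closure of the initial
pair. For each move $f$ with $f(W)\ne\varnothing$, it has a transition from $W$
to $R(f(W))$ that carries the symbol of $f$. Only reachable sets are included.
\end{definition}

Applied to $D_1$ and $D_2$ themselves, this gives the ordinary observer, since
each event $a\notin U$ then has exactly one move. That move is denoted
$d^a=(d^a_1,d^a_2)$.

\subsection{Information lost by early hiding}

\begin{example}\label{x:counter}
Let $G_2$ be $0\tr{u}1$, with alphabet $\{u\}$ and secret state $1$. Let $G_1$
have alphabet $\{u,a,b\}$, no secret state, the transition $0\tr{u}1$, and the
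further transitions listed below. Both systems start in $0$. Take $U=\{u\}$ and
$\Sigma^h_1=\{a,b\}$, with the other four event sets empty, so that $D_i$ is a
copy of $G_i$. Give the states $0$ and $1$ unique temporary labels. Neither
subsystem has an FNC. The monolithic CSO observer starts in the safe state
$\{(0,0),(1,1)\}$.
\begin{center}
\begin{tabular}{clll}
\toprule
Case & Further transitions of $G_1$ & Further observer states & Opaque\\
\midrule
1 & none & none & yes\\
2 & $1\tr{a}1$ & $\{(1,1)\}$ & no\\
3 & $0\tr{a}2$, \ $1\tr{a}2$ & $\{(2,0),(2,1)\}$ & yes\\
4 & $0\tr{a}2$, \ $1\tr{b}2$ & $\{(2,0)\}$, \ $\{(2,1)\}$ & no\\
\bottomrule
\end{tabular}
\end{center}
Cases 1 and 2 have the same abstraction, since the quotient deletes $\tau$
self-loops. Cases 3 and 4 have the same abstraction, since $a$ and $b$ both become
$\tau$. Within each pair, the right side of \eqref{e:printed} is therefore the
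same. The left sides are not bisimilar, because only one of them can reach the
label $N$. Hence \eqref{e:printed} fails for every definition of the observer on
its right side. With Definition~\ref{d:move}, Case~2 is wrongly found opaque and
Case~3 is wrongly found non-opaque. \hfill$\square$
\end{example}

In the proof of NLH, Lemma~3 is applied to the composition of the subsystems. In
Case~2 this composition is a counterexample to that lemma. In Case~3 the lemma
does not apply, because the composition has an FNC although the subsystems have
none.

Both failures concern hidden transitions that leave $P_i$. This suggests the
following correction.

\begin{definition}[Postponed hiding]\label{d:post}
Let $B_i$ be the quotient of $D_i$ after the events in $\Sigma^h_i$ have been
hidden on those transitions whose source is outside $P_i$.
\end{definition}

When the temporary labels are unique, as in NLH, \emph{$B_i$ has the same states
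as $D_i^{\Abs^{\Sigma^h_i}}$}. The states in $P_i$ are then singleton blocks, for
which stability is automatic, and $\Gamma(x)$ for $x\notin P_i$ involves no
transition from a state in $P_i$. The two ways of hiding thus have the same
stable partitions.

\section{Generation of observers in two stages}\label{s:two}

The monolithic observer and the reduced observer will both be obtained as images
of
\[
M=\Obs_U(D_1\parallel D_2).
\]
The first image does not involve abstraction. The corresponding result in NLH is
derived from their Lemmas~1 and~2. A direct argument is given here.

\begin{lemma}[Two-stage observer]\label{l:two}
$M^{\Sigma^h}\sim\Obs_{\Sigma^\eps}(G_1\parallel G_2)^{\Sigma^h}$.
\end{lemma}

\begin{proof}
For a state $Z$ of $M$, put $\varphi(Z)=\bigcup_{(Y_1,Y_2)\in Z}Y_1\times Y_2$.
Let $w$ be a string without events in $\Sigma^\eps_1\cup\Sigma^\eps_2$. The runs
of $G_1\parallel G_2$ that read $w$, apart from these local events, are formed
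from two local runs that read the projections of $w$. Any two such local runs can
be combined. The end states thus form the set $Y_1\times Y_2$ if $w$ leads
$D_1\parallel D_2$ to $(Y_1,Y_2)$, and the empty set if $D_1\parallel D_2$ cannot
execute $w$.

Now take the union over all $w$ that become a given string $s$ when $U$ is
erased. It follows that the two observers execute the same strings, and that if
$s$ leads $M$ to $Z$, it leads the monolithic observer to $\varphi(Z)$. Both are
deterministic, so $\varphi$ matches their initial states and satisfies (M2) and
(M3) with single transitions, before and after hiding.

It remains to compare labels, where it is used that each $Y_i$ is nonempty. Under
the default rule, a proposition holds somewhere in $Y_1\times Y_2$ exactly when
it holds somewhere in $Y_1$ or in $Y_2$. Under the CSO rule, it holds throughout
$Y_1\times Y_2$ exactly when it holds throughout $Y_1$ or throughout $Y_2$. For
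the CSA rule, $\varphi(Z)=\{(g_1,g_2)\}$ exactly when
$Z=\{(\{g_1\},\{g_2\})\}$. Hence $Z$ and $\varphi(Z)$ have the same labels.
\end{proof}

\section{Observer abstraction with postponed hiding}\label{s:main}

\subsection{Structure of the state estimates}

For a set $Z$ of pairs, let $Z_i$ be its projection on component $i$. Component
$i$ is called \emph{free} in $Z$ if $Z_i=\{x_i\}$ for some $x_i\notin P_i$.

\begin{lemma}[Free or labeled components]\label{l:shape}
Assume (H1) and (H2). For every state $Z$ of $M$ and $i=1,2$, there is a state
$x$ with $Z_i\subseteq R_i(x)$. Consequently, either component $i$ is free in
$Z$, or $Z_i\subseteq P_i$.
\end{lemma}

\begin{proof}
The first property holds for the initial pair and is preserved by closure. It is
also preserved by $d^a$. If component $i$ does not take part in $a$, its
projection cannot grow, and if it takes part, (H1) makes the new projection a
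single state. Finally, (H2) gives $R_i(x)\subseteq P_i$ when $x\in P_i$, and
$R_i(x)=\{x\}$ otherwise.
\end{proof}

\subsection{Abstraction before the second observer generation}

\begin{theorem}[Incremental observer reduction]\label{t:main}
Let the local observers of the nondeterministic systems $G_1$ and $G_2$ satisfy
(H1) and (H2). With $B_i$ as in Definition~\ref{d:post}, and the second observer
as in Definition~\ref{d:move},
\[
\Obs_{\Sigma^\eps}(G_1\parallel G_2)^{\Sigma^h}\;\sim\;
\Obs_{\Sigma^\eps_{12}}(B_1\parallel B_2)^{\Abs^{\Sigma^h}}.
\]
\end{theorem}

\begin{proof}
Put $\bar M=\Obs_U(B_1\parallel B_2)$ and
$[Z]=\{([x_1],[x_2])\mid(x_1,x_2)\in Z\}$. Since a system is bisimilar to its
quotient, Lemma~\ref{l:two} reduces the theorem to the claim that $Z\mapsto[Z]$
is a bisimulation map from $M^{\Sigma^h}$ to $\bar M^{\Sigma^h}$.

Because of the temporary labels, each block lies inside or outside $P_i$. No
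$\tau$ transition has its source in $P_i$, so (M2) and (M3) for the local
quotient give
\begin{equation}\label{e:exact}
\text{for $x\in P_i$, the transitions from $[x]$ are exactly the images of those
from $x$.}
\end{equation}
All $U$-transitions start in $P_i$. Therefore $R([V])=[R(V)]$ for every set $V$
of pairs.

Say that a move $f$ of $B_1\parallel B_2$ \emph{matches} the event $a$ at $Z$ if
$f_i([x])=[d^a_i(x)]$ for $i=1,2$ and all $x\in Z_i$, where both sides may be
undefined together. In that case
\begin{equation}\label{e:match}
R(f([Z]))=[R(d^a(Z))].
\end{equation}
For a move on $a$, matching has to be checked only in the free components that
take part. In the others it follows from Lemma~\ref{l:shape} and
\eqref{e:exact}, or both maps are the identity.

\emph{Inert transitions.} Suppose that component $i$ is free in $Z$, and that
$x_i\tr{a}x_i'$ with $a\in\Sigma^h_i$ and $[x_i']=[x_i]$. Then $x_i'\notin P_i$,
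so it blocks every event in the shared set $U$. The $a$-successor of $Z$ is thus
obtained by replacing $x_i$ with $x_i'$, and it has the same image $[Z]$. Call
such a transition of $M$ \emph{inert}.

\emph{Condition (M2).} Inert transitions satisfy the second alternative of (M2).
Let $Z\tr{a}Z'$ be any other transition of $M$. Each free component that takes
part executes a transition whose image is present in $B_i$. The image carries
$\tau$ if $a\in\Sigma^h_i$, and $a$ otherwise. A move that selects these images
matches $a$ at $Z$. By \eqref{e:match} it takes $[Z]$ to $[Z']$, and its symbol
agrees with $a$ once $\Sigma^h$ is hidden.

\emph{Condition (M3).} Let a move $f$ on $b$ take $[Z]$ to $W$. In each free
component that takes part, lift the selected transition
$[x_i]\tr{b}f_i([x_i])$ by (M3) for the local quotient. This gives a sequence of
$\tau$ transitions within $[x_i]$, followed by a final $b$-transition. Execute
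these sequences, without their final transitions, one component at a time. They
form a path of inert transitions from $Z$ to some $Z''$ with $[Z'']=[Z]$.

If $b\ne\tau$, put $a=b$. If $b=\tau$, only one component takes part, and it is
free by Lemma~\ref{l:shape} and \eqref{e:exact}. Then let $a\in\Sigma^h_i$ be the
event that was hidden on its final transition. In both cases $f$ matches $a$ at
$Z''$, and \eqref{e:match} gives $Z''\tr{a}Z'$ with $[Z']=W$.

\emph{Condition (M1).} The initial states correspond because $R([V])=[R(V)]$.
Together with (M2), this also shows that every image $[Z]$ is reachable in
$\bar M$. The same labels occur among the members of $Z$ and of $[Z]$, which
settles the default and CSO rules. If $Z$ satisfies a CSA proposition, so does
$[Z]$. Conversely, if $[Z]$ satisfies it, each $Z_i$ lies in a single block whose
states satisfy it. Then $|Z_i|=1$, either because component $i$ is free or by
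(H2). Hence $Z$ satisfies it as well.
\end{proof}

\begin{example}
Extend $G_1$ in Case~3 of Example~\ref{x:counter} by $2\tr{a}3\tr{b}4$. Then
$B_1$ merges the states in $C=\{2,3,4\}$, and both transitions into $C$ keep the
event $a$. The observer $M$ is
\[
\{(0,0),(1,1)\}\tr{a}\{2\}\times\{0,1\}\tr{a}\{3\}\times\{0,1\}
\tr{b}\{4\}\times\{0,1\}.
\]
The first component is free in the last three states, and the last two
transitions are inert. These three states are all mapped to the safe state
$\{C\}\times\{0,1\}$, so the reduced observer correctly reports opacity.
\hfill$\square$
\end{example}

\subsection{Relation to the original formulation}\label{s:printed}

Postponed hiding is unnecessary when the patterns of Cases 2 and 3 are absent.
The second pattern can also be replaced by the condition on the composition that
the proof of NLH implicitly uses.

\begin{corollary}[Immediate hiding]\label{c:printed}
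Assume (H1) and (H2) with unique temporary labels. For $i=1,2$, assume that no
state in $P_i$ has a self-loop with an event in $\Sigma^h_i$. Then
\eqref{e:printed} holds, with the observer of Definition~\ref{d:move}, if at
least one of the following conditions is satisfied.
\begin{itemize}
\item[(i)] For $i=1,2$, no event in $\Sigma^h_i$ is enabled at two different
states of any set $R_i(x)$.
\item[(ii)] $D_1\parallel D_2$ has no FNC.
\end{itemize}
\end{corollary}

\begin{proof}
The systems $D_i^{\Abs^{\Sigma^h_i}}$ and $B_i$ have the same states. Since the
self-loops are excluded, the former is obtained from the latter by hiding the
remaining events in $\Sigma^h_i$. The two constructions of the second observer
thus differ in one respect only. The transitions of $B_i$ with an event
$a\in\Sigma^h_i$ are followed together in $\bar M$, but one at a time in
\eqref{e:printed}.

By (M3), every state of $\bar M$ has the form $[Z]$. Under (i),
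Lemma~\ref{l:shape} shows that at most one such transition starts in $[Z]_i$.
Under (ii), induction shows that each $Z$ is the closure of a single pair, and
that all $a$-transitions from $Z$ have the same target. By \eqref{e:exact}, the
$a$-transitions from $[Z]$ then have a common target too. In either case both
constructions give the same successors. The two observers therefore coincide
after hiding, and Theorem~\ref{t:main} applies.
\end{proof}

\paragraph{Assumptions placed on the subsystems}
The wording of Theorem~1 in NLH attaches the assumptions to $G_i$. If the unique
labels are placed in $G_i$ and inherited by $D_i$ through union, (H2) still
holds. The source and target of a $U$-transition in $D_i$ both contain a labeled
state, and CSA propositions hold only at singletons.

If the FNC condition is imposed on a system $G_i$ with one initial state, (H1)
also holds. By induction, each state of $D_i$ is then the
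$\Sigma^\eps_i$-closure of one state $g$. For $a\notin U$, every string in $U^*a$
that is executable there leads to the $\Sigma^\eps_i$-closure of the unique state
that $g$ reaches by events in $\Sigma^\eps$ followed by $a$.

With several initial states, the FNC condition must be read on $D_i$. Otherwise
both \eqref{e:printed} and its corrected form fail. To see this, replace $G_1$ in
Example~\ref{x:counter} by the system with initial states $0$ and $1$ and the
paths $0\tr{c}3\tr{a}5$ and $1\tr{u}2\tr{c}4\tr{b}5$, where $c$ is observable and
not hidden. The observation $cb$ reveals the secret. Both abstractions merge the
states $3$, $4$ and $5$, after which the secret is never revealed.

\section{Conclusions}\label{s:concl}

The theorem of NLH on incremental observer generation and abstraction does not
hold as printed. It holds, under the same assumptions on the local observers and
with the same local state reduction, when transitions from the labeled states are
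hidden after the second observer generation. The proof consists of two explicit
maps from the two-stage observer. One takes the union of each estimate and gives
the monolithic observer. The other replaces states by their blocks and gives the
reduced observer.

Like the original theorem, the result concerns one synchronization of two
subsystems. Absence of FNCs is not preserved by composition, so repeated
application to more subsystems is not established here. Finding conditions on the
original subsystems that justify every step of such an iteration is a natural
next problem.

\end{document}
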